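# How Many Samples Do Alternates Need? Tight Dimension Bounds for Citizens' Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizers of *citizens' assemblies* retain *alternates* to restore representation when panelists drop out. Assos, Baharav, Flanigan and Procaccia choose $a$ alternates from a pool of $n$ by empirical risk minimization. They show that the relevant VC dimension and pseudodimension are $\Theta(a\log n)$, but their lower bound uses about $a\log n$ features, and for a given number $d$ of features their bounds differ by a factor of $a$. We determine both dimensions up to a constant factor, jointly in $n$, $a$ and $d$, for all budgets up to doubly exponential in $d$. We also show that the dimensions eventually stop growing: with $q$-valued features, their supremum over $n$ and $a$ is $d^{(q-1)d/2}2^{\pm O(d)}$. Under independent dropouts, we prove a matching sample complexity lower bound for the binary loss. For the linear loss with proportional quotas, we improve the upper bound by a factor of the panel size.

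## 1 Introduction

A citizens' assembly is a randomly selected panel that deliberates on behalf of a population. Its claim to be representative rests on *quotas*, which bound the number of panelists with each value of features such as age, gender and education. When panelists drop out at the last minute, these quotas can fail. Organizers therefore retain alternates, whom they must choose before knowing who will leave.

**State of the art: sampling dropout sets.** Assos et al. [2025] introduced the algorithm ERM-Alts. It samples dropout sets and solves an integer program for the alternates that repair the samples best. The program grows with the number of samples, so it matters how many are needed. Their main theorem bounds the VC dimension and pseudodimension of alternate sets by $\Theta(a\log n)$; more precisely, their proof gives $a\log(n/a)\pm O(a)$.

Their lower bound spends one feature on each shattered dropout set, whereas real assemblies use few features. For $d$ features, they place the dimensions between $d$ and $O(ad)$. Moreover, a dimension lower bound does not show that many samples are needed when panelists drop out independently, as the model assumes.

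> ***Research question:*** *For a given pool size, budget and number of features, how rich is the class of alternate sets, and how many samples are needed to optimize over it?*

**Key challenge.** With $d$ features of $q$ values each, there are only $q^d$ types of agents. Once $a>q^d$, most of the information in an alternate set lies in the *multiplicities* of its types. A tight lower bound must read many bits from a constant fraction of these multiplicities, using only questions of the form "can this dropout set be repaired?" It can reserve only $O(1)$ features for this purpose, since each reserved feature divides the number of available types by $q$.

**Approach: subset sums and lattices.** Under tight quotas, repairing a dropout set is a subset sum problem for $0/1$ vectors. On a face of the convex hull of the subset sums, feasibility can be governed by a lattice. We build one pool whose faces reveal the multiplicities modulo superexponentially many primes. Conversely, only moduli up to the largest subdeterminant of the types can matter, and this caps the dimension.

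**Contributions.** In **Section 3**, we prove our main theorem on the two dimensions. In **Section 4**, we bound the sample complexity under independent dropouts. The table summarizes the consequences. In it, $k$ is the panel size, $\mu=\min\{n,q^d\}$, losses are scaled to $[0,1]$, and the failure probability is a small constant.

| Quantity | Assos et al. | This paper |
|---|---|---|
| Dimension, for $n\ge q^d$ and $a\le q^{0.99d}$ | between $d$ and $O(ad)$ | $\Theta(ad)$ |
| Features used to reach dimension $\Omega(a\log n)$, for $a\le n^{0.99}$ | $\Theta(a\log n)$ | $\lceil\log n\rceil$ |
| Supremum of the dimension over $n$ and $a$ | at least $d$ | $d^{(q-1)d/2}2^{\pm O(d)}$ |
| Samples for binary loss, $a\le\mu/q^3$ | $O(a\log\mu/\varepsilon^2)$ | $\Theta(a\log(\mu/a)/\varepsilon^2)$ |
| Samples for linear loss, $a\le k$, upper quotas $\Omega(k)$ | $O((a\log\mu+\log\frac1\varepsilon)/\varepsilon^2)$ | $O(\log\mu/\varepsilon^2)$ |

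In **Section 5**, we answer a question of Assos et al. on robustness to mis-estimated probabilities. Appendix A contains the full proofs of the dimension lower bounds.

**Related work.** The model, the counting upper bound, and the idea of shattering by choosing one agent per group are due to Assos et al. [2025]. Gambhir, Flanigan and Roth [2025] select dropout-robust panels by a minimax method, without alternates. Cheng et al. [2026] study the sample complexity of stochastic optimization with integer variables in general.

Families definable in Presburger arithmetic are known to have finite VC dimension. Nguyen and Pak [2017] give bounds for a fixed number of variables by decomposing them into polyhedra and periodic sets. Our upper bound follows that pattern while tracking the number of variables. Fixing the residues of first-stage variables is also an established technique in stochastic integer programming; see Ligthart [2026].

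Systems with tiny coefficients and superexponential solutions go back to Håstad [1994] and Alon and Vu [1997]. The preprint [arXiv:2612.32774] uses Hadamard blocks as radices to realize a long interval of integers as $0/1$ determinants. Steps 1 and 2 of our Lemma A.3 are a construction of the same kind, and we claim no novelty for that idea.

## 2 Model

We use the model of Assos et al. An **instance** has a panel $K$ of $k$ agents, a disjoint pool $N$ of $n$ agents, and a budget $a$. There are $d$ **features**, each with at most $q$ values, and $FV$ is the set of feature-value pairs. Throughout, $q\ge2$ is fixed, constants may depend on $q$, and $\log$ has base 2.

For a set $S$ of agents, let $S_{f,v}$ count its members with value $v$ for feature $f$. The **quotas** are integers $0\le l_{f,v}\le K_{f,v}\le u_{f,v}$ with $u_{f,v}\ge1$.

We name the values $0,\dots,q-1$. An agent's **type** is the $0/1$ vector, with one coordinate for each $(f,v)$ with $v\ne0$, that records its nonzero values. Thus a $0/1$ vector is a type exactly when it has at most one 1 per feature.

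**Evaluating an alternate set.** Define
$$dev^{\ell_1}(S)=\sum_{(f,v)\in FV}\frac{\max\{0,\ l_{f,v}-S_{f,v},\ S_{f,v}-u_{f,v}\}}{u_{f,v}},\qquad dev^{0/1}(S)=\mathbb I\big(dev^{\ell_1}(S)>0\big).$$
An **alternate set** is a set $A\subseteq N$ of size $a$. For either deviation, it defines a hypothesis on dropout sets $D\subseteq K$:
$$h_A(D)=\min_{R\subseteq A,\ |R|\le|D|}dev\big((K\setminus D)\cup R\big).$$
We say that $A$ **repairs** $D$ if $h_A(D)=0$. Taking $R=\emptyset$ shows that $h_A^{\ell_1}\le|FV|$.

**Dropouts.** Panelist $i$ drops out independently with probability $\rho_i$, and the **loss** is $L(A;\rho)=\mathbb E_D[h_A(D)]$. It is called *binary* for $dev^{0/1}$ and *linear* for $dev^{\ell_1}$. The **excess loss** of $A$ is $L(A;\rho)-\min_{A'}L(A';\rho)$. ERM-Alts draws $s$ dropout sets and returns an $A$ minimizing the average of $h_A$ over them.

**Dimensions.** Dropout sets $D_1,\dots,D_t$ are *shattered* if the vector $(h^{0/1}_A(D_i))_i$ takes all $2^t$ values as $A$ varies. They are *pseudo-shattered* if $(\mathbb I(h^{\ell_1}_A(D_i)>r_i))_i$ does so for some thresholds $r_i$. Let $\mathrm{VC}(n,a,d)$ and $\mathrm{Pdim}(n,a,d)$ be the respective largest $t$ over all instances with these parameters. Zero thresholds show that $\mathrm{VC}\le\mathrm{Pdim}$.

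## 3 The dimension of alternate selection

### 3.1 Bounds on VC dimension and pseudodimension

We use the notation
$$m=q^d,\qquad\mu=\min\{n,m\},\qquad b=\min\{a,n-a\},\qquad\Phi=\log\binom{b+\mu}{b},\qquad\Psi=d^{(q-1)d/2}.$$
Standard binomial estimates give $\Phi\le\min\{b\log(\mu+1),\ m\log(b+1)\}$ and
$$\Phi=\begin{cases}\Theta\big(b\log(2\mu/b)\big)&\text{if }b\le m,\\ \Theta\big(m\log(2b/m)\big)&\text{if }b>m.\end{cases}$$

**Theorem 3.1 (Main dimension bounds).** *There are constants $c>0$ and $C>1$ such that, for all $d\ge1$ and $1\le a<n$:*

1. $\mathrm{VC}(n,a,d)\le\mathrm{Pdim}(n,a,d)\le\min\{\Phi,\ C^d\Psi\}$;
2. $\mathrm{VC}(n,a,d)\ge c\min\{\Phi,\ m\,d^{cd}\}$;
3. $\mathrm{VC}(n,a,d)\ge C^{-d}\min\{\Phi,\ \Psi\}$.

*In particular, both dimensions are $\Theta(\Phi)$ whenever $\log a\le d^{cd}$. The supremum of each over $n$ and $a$ lies between $C^{-d}\Psi$ and $C^d\Psi$.*

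The upper bound uses the following proximity theorem.

**Lemma 3.2 (Cook, Gerards, Schrijver and Tardos [1986]).** *Let $M$ be an integer matrix with $\nu$ columns whose minors are at most $\Delta$ in absolute value. Suppose a linear objective has a minimum over $\{\xi:M\xi\le\beta\}$ and also over its integer points. Then every real minimizer is within $\ell_\infty$ distance $\nu\Delta$ of an integer minimizer.*

*Proof of Theorem 3.1: Upper bounds.* The hypothesis $h_A$ is determined by the multiset of types in $A$, and also by the multiset of types in $N\setminus A$. One of these has size $b$, and at most $\mu$ types occur in $N$. So there are at most $2^\Phi$ hypotheses, and $\mathrm{Pdim}\le\Phi$.

For the second bound, let $x_\tau$ be the number of agents of type $\tau$ in $A$. Then $h_A^{\ell_1}(D)$ is the minimum of $\sum_{f,v}(z^+_{f,v}+z^-_{f,v})/u_{f,v}$ over the integer solutions of
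$$(K\setminus D)_{f,v}+\sum_{\tau\text{ has value }v\text{ at }f}y_\tau+z^+_{f,v}-z^-_{f,v}=w_{f,v}\quad\text{for }(f,v)\in FV,\qquad\sum_\tau y_\tau+w_0=|D|,$$
$$0\le y_\tau\le x_\tau,\qquad l_{f,v}\le w_{f,v}\le u_{f,v},\qquad z^\pm_{f,v},\,w_0\ge0.$$
Write this system as $M\xi\le\beta_D(x)$. It has $\nu\le m+3qd+1$ variables and at most $4\nu$ rows. The map $\beta_D$ is affine with integer coefficients.

The coefficients of $y$ in the equations form a $0/1$ matrix. Its rank is at most $d'=(q-1)d+1$, because the rows of each feature sum to the all-ones row. By Hadamard's inequality, its minors are at most
$$\Delta=\lceil d'^{\,d'/2}\rceil\le2^{O(d)}\Psi$$
in absolute value. We obtain $M$ from this matrix by adding signed unit columns, signed unit rows and negated copies of rows. So the same bound holds for $M$.

Let $\Lambda=\operatorname{lcm}(1,\dots,\Delta)$, which is at most $3^\Delta$ [Hanson 1972]. Restrict $x$ to one residue class modulo $\Lambda$.

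The linear relaxation is feasible, and its variables and objective are nonnegative. It therefore has an optimal vertex $M_I^{-1}\beta_{D,I}(x)$, where $I$ is a set of $\nu$ independent rows. Since $\det M_I$ divides $\Lambda$, the fractional part of this vector is constant on the residue class. Its floor is thus an affine function of $x$ on the class. By Lemma 3.2, an integer optimum is among the *candidates*
$$\lfloor M_I^{-1}\beta_{D,I}(x)\rfloor+o,$$
where $I$ ranges over all sets of $\nu$ independent rows, and $o\in\mathbb Z^\nu$ satisfies $\|o\|_\infty\le\nu\Delta+1$.

Hence $h_A^{\ell_1}(D)\le r$ if and only if some candidate is feasible and costs at most $r$. On the residue class, this condition is a Boolean combination of at most
$$E=(4\nu+1)\,2^{4\nu}(2\nu\Delta+3)^\nu$$
affine inequalities in $x$. Note that $\log E\le2^{O(d)}$.

Suppose $t$ dropout sets are pseudo-shattered. Any $tE$ affine inequalities in $m$ variables have at most $(tE+1)^m$ truth patterns. Summing over the residue classes gives $2^t\le3^{\Delta m}(tE+1)^m$. Therefore
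$$t=O\big(m(\Delta+\log E+\log m)\big)\le2^{O(d)}\Psi.\qquad\blacksquare$$

The lower bounds come from two constructions, both in Appendix A. For $b\le m$, some features give each group of pool members an *address*, which lets all groups reuse the remaining features. For $b>m$, we store a number in the multiplicity of each type and read these numbers modulo many primes.

### 3.2 Sample complexity bounds for ERM-Alts

For a class of $[0,1]$-valued functions of pseudodimension $p$, a sample of size $O((p+\log(1/\delta))/\varepsilon^2)$ estimates all expectations to within $\varepsilon$, with probability $1-\delta$ [Li, Long and Srinivasan 2001]. Theorem 3.1 then gives the following.

**Corollary 3.3 (Bound for ERM-Alts).** *With*
$$s=O\left(\frac{\min\{\Phi,\ C^d\Psi\}+\log(1/\delta)}{\varepsilon^2}\right)$$
*samples, ERM-Alts has, with probability at least $1-\delta$, excess loss at most $\varepsilon$ for the binary loss and at most $\varepsilon|FV|$ for the linear loss. For fixed features, this sample size is bounded independently of $n$, $a$, $k$ and the quotas.*

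## 4 Sample complexity under independent dropouts

Corollary 3.3 does not use independence. We now show that independence does not help for the binary loss, but can help substantially for the linear loss.

**Theorem 4.1 (Binary loss sample lower bound).** *There is a constant $c'>0$ such that, for all $n,a,d$ with $1\le a\le\mu/q^3$ and all $0<\varepsilon\le1/22$, some instance with these parameters has the following property. Suppose a possibly randomized algorithm accesses $\rho$ only through $s\le c'a\log(\mu/a)/\varepsilon^2$ sampled dropout sets. Then for some $\rho$, its excess binary loss exceeds $\varepsilon$ with probability at least $1/6$.*

This matches Corollary 3.3. It applies to ERM-Alts under any tie-breaking rule that does not consult $\rho$.

*Proof.* We use Assouad's method.

**Instance construction.** Let $t=\lfloor\frac12\log_q(\mu/(qa))\rfloor\ge1$. Use one *guard* feature, $2t$ *data* features indexed by $(j,\sigma)\in[t]\times\{\pm1\}$, and $d-2t-1$ *address* features. Since $aq^{2t+1}\le\mu$, we can fix $a$ distinct assignments $\alpha$ to the address features, and $a2^t\le n$.

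For each $\alpha$ and each $z\in\{\pm1\}^t$, the pool has an agent $(\alpha,z)$. It has address $\alpha$, value 1 on the data features $(j,z_j)$, and value 0 on the other data features. The remaining pool members have all data values 0. Every pool member has guard value 1.

The panel has $k=2at=\Theta(a\log(\mu/a))$ members $(\alpha,j,\sigma)$. Such a member has address $\alpha$, guard value 0, value 1 on data feature $(j,\sigma)$, and value 0 on the other data features.

All upper quotas equal $k$. The lower quota is $K_{f,v}$ for every value of an address feature and for value 1 of a data feature. It is $k-1$ for guard value 0, and it is 0 otherwise.

The empty dropout set is always repaired. Because of the guard, no dropout set of size at least two is repaired. The singleton $(\alpha,j,\sigma)$ is repaired exactly when $A$ contains some $(\alpha,z)$ with $z_j=\sigma$.

**Dropout probabilities.** Let $\eta=11\varepsilon\le1/2$. Draw independent uniform signs $\theta_{\alpha,j}$, and give panelist $(\alpha,j,\sigma)$ the odds
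$$\frac{\rho_i}{1-\rho_i}=\frac{1+\eta\sigma\theta_{\alpha,j}}{k}.$$
This panelist is the only dropout with probability $Z(1+\eta\sigma\theta_{\alpha,j})/k$, where $Z=\prod_i(1-\rho_i)$. The odds sum to 1, so $Z\ge1/e$.

Given $A$, set $\hat\theta_\alpha=z$ if $(\alpha,z)$ is its only agent of the form $(\alpha,\cdot)$. Set $\hat\theta_\alpha=0$ otherwise. In units of $Z/k$, the repaired singletons with address $\alpha$ have total probability

- $0$, if $A$ has no such agent;
- $t+\eta\langle\hat\theta_\alpha,\theta_\alpha\rangle$, if it has exactly one;
- at most $2t$, if it has two or more.

The total over all addresses is at most $at+\eta\langle\hat\theta,\theta\rangle$, whereas the set $\{(\alpha,\theta_\alpha)\}_\alpha$ achieves $at(1+\eta)$. So the excess loss is at least $Z\eta(1-V)/2$, where $V=\langle\hat\theta,\theta\rangle/(at)\in[-1,1]$.

**Information bound.** Flipping one sign changes two dropout probabilities, each by at most $2\eta/k$. Also, $\rho_i(1-\rho_i)\ge1/(8k)$ for all $i$. For Bernoulli distributions, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. So the two laws of the sample have divergence at most $64s\eta^2/k$.

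If $s\le k/(512\eta^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. Then $\mathbb E[\hat\theta_{\alpha,j}\theta_{\alpha,j}]\le1/4$ for all $\alpha,j$, and so $\mathbb E[V]\le1/4$. Markov's inequality applied to $V+1$ gives $\Pr[V<1/2]\ge1/6$, and the same bound holds for some fixed $\theta$. On this event the excess loss exceeds $\eta/(4e)>\varepsilon$. ∎

For the linear loss, let $u=\min_{f,v}u_{f,v}$.

**Lemma 4.2 (Effect of one dropout).** *If $D'=D\cup\{i\}$, then $|h^{\ell_1}_A(D)-h^{\ell_1}_A(D')|\le2d/u$ for every $A$.*

*Proof.* Adding or removing one agent changes $dev^{\ell_1}$ by at most $d/u$. An optimal replacement set for $D$ is admissible for $D'$, so $h_A(D')\le h_A(D)+d/u$. An optimal replacement set for $D'$ becomes admissible for $D$ after deleting at most one member, so $h_A(D)\le h_A(D')+2d/u$. ∎

**Theorem 4.3 (Linear loss sample upper bound).** *If*
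$$s\ge\frac{8kd^2}{u^2\varepsilon^2}\left(\Phi+\ln\frac2\delta\right),$$
*then ERM-Alts has excess linear loss at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* The empirical loss of a fixed $A$ is a function of $sk$ independent coins. By Lemma 4.2, each coin affects it by at most $2d/(us)$. By the bounded differences inequality [McDiarmid 1989], it deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-su^2\varepsilon^2/(8kd^2))$. A union bound over the at most $2^\Phi$ hypotheses completes the proof. ∎

To compare this with Corollary 3.3, aim for excess loss $\varepsilon|FV|$ and suppose $u=\Omega(k)$. This holds under proportional quotas when each group is a constant fraction of the population. Then $O(1+(\Phi+\log(1/\delta))/(k\varepsilon^2))$ samples suffice, a factor of $k$ below the counting bound. If also $a\le k$, then $\Phi\le k\log(\mu+1)$, and the budget disappears from the bound:
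$$s=O\left(\frac{\min\{\log n,\ d\}+\log(1/\delta)}{\varepsilon^2}\right).$$

## 5 Robustness with bounded replacement sets

Suppose ERM-Alts samples from an estimate $\tilde\rho$ with $\|\rho-\tilde\rho\|_\infty\le\gamma$. Assos et al. prove that this adds at most $2\gamma|FV|+\varepsilon$ to the linear loss, provided the constraint $|R|\le|D|$ is removed. They leave open whether the bound holds with the constraint. It does not, but a comparable bound holds when $u=\Omega(k)$.

**Theorem 5.1 (Robustness in the original model).**

1. *For $s$ as in Theorem 4.3, ERM-Alts run on $\tilde\rho$ has excess linear loss at most $4\gamma kd/u+\varepsilon$ under $\rho$, with probability at least $1-\delta$.*
2. *For every even $d\ge4$ and every $\gamma\in(0,1)$, there are an instance with $d$ binary features and vectors with $\|\rho-\tilde\rho\|_\infty\le\gamma$ such that running ERM-Alts on $\tilde\rho$ instead of $\rho$ adds $d-3$ to the linear loss, with probability tending to 1 as $s\to\infty$.*

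*Proof.* (1) Couple the two dropout sets so that each panelist's outcome differs with probability at most $\gamma$. Lemma 4.2 gives $|L(A;\rho)-L(A;\tilde\rho)|\le2\gamma kd/u$ for all $A$. Apply this to the algorithm's output and to the true optimum, and use Theorem 4.3 for $\tilde\rho$.

(2) For every feature, set $l_{f,1}=u_{f,1}=1$, $l_{f,0}=0$ and $u_{f,0}=k$. One panelist has all values 1 and always drops out. The other $k-1$ have all values 0, with $\rho_i=0$ and $\tilde\rho_i=\gamma$. The pool consists of $d/2$ agents whose 1s partition the features into pairs, and one agent $i^*$ with $d-1$ ones. Let $a=d/2$, and let $A_0$ be the set of pair agents.

Under $\rho$, only one replacement is allowed. So $A_0$ has loss $d-2$, while every other alternate set contains $i^*$ and has loss 1. ERM-Alts run on $\rho$ therefore has loss 1.

Under $\tilde\rho$, take $k$ so large that $\Pr[|D|<d/2]\le1/(2d)$. Then $A_0$ has loss at most $1/2$. Every other alternate set lacks a pair, and by parity $i^*$ belongs to no exact cover of the features. Such a set has deviation at least 1 on every sample. By the law of large numbers, ERM-Alts run on $\tilde\rho$ returns $A_0$ with probability tending to 1. ∎

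## 6 Discussion

Logarithmically many features already make alternate sets as rich as any number of features can. The ceiling $\Psi$ is reached only at budgets far beyond practice, so its interest is structural. At realistic budgets, the savings come from the linear loss.

**Future work: the remaining factor.** For $\Phi>m\,d^{cd}$, Theorem 3.1 determines the dimensions only up to a factor $2^{O(d)}$. The dimensions are $d^{\Omega(d)}$ in that range, so their logarithms are determined asymptotically, but a constant-factor answer remains open.

**Future work: the panel size.** Our dimension bounds are worst-case over $k$, and it would be useful to know the dependence on $k$ as well. We also do not know whether Theorem 4.3 is tight.

## References

- N. Alon and V. H. Vu. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
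- A. Assos, C. Baharav, B. Flanigan and A. D. Procaccia. 2025. Alternates, Assemble! Selecting optimal alternates for citizens' assemblies. *EC '25*. arXiv:2506.15716.
- H. Cheng, Y. Zheng, M. Molinaro and A. Basu. 2026. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
- W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Math. Programming* 34.
- M. P. Gambhir, B. Flanigan and A. Roth. 2025. Near-optimal dropout-robust sortition. arXiv:2511.16897.
- *Hankel ranks of algebraic digits and multiplicative approximation at prescribed rank.* 2026. arXiv:2612.32774.
- D. Hanson. 1972. On the product of the primes. *Canad. Math. Bull.* 15.
- J. Håstad. 1994. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- Y. Li, P. M. Long and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62.
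- K. Ligthart. 2026. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.
- C. McDiarmid. 1989. On the method of bounded differences. *Surveys in Combinatorics*.
- D. Nguyen and I. Pak. 2017. VC-dimension of short Presburger formulas. arXiv:1710.04171.
- A. M. Odlyzko. 1988. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47.

## A Supplemental materials from Section 3

We prove parts 2 and 3 of Theorem 3.1. All features here have $q$ values, and VC abbreviates $\mathrm{VC}(n,a,d)$.

### A.1 Budgets up to the number of types

**Lemma A.1.** *If $b\le m$, then $\mathrm{VC}=\Omega(\Phi)$. If $b>m$, then $\mathrm{VC}\ge m/q$. In both cases $\mathrm{VC}\ge1$.*

*Proof.* Let $G=\lceil\min\{b,m\}/q\rceil$ and $t=\max\{1,\lfloor\log_q(\mu/(2b))\rfloor\}$. Then
$$G\le b,\qquad Gq^t\le m,\qquad G(2^t-1)\le n-b.$$
For $t=1$, these follow from $G\le m/q$ and $b\le n-b$. For $t>1$, they follow from $Gq^t\le\mu/2$.

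**Instance construction.** Use $t$ data features and $d-t$ address features, and fix $G$ distinct addresses. For each such address $\alpha$, the pool has a group of $2^t$ agents, one for each data vector $z\in\{0,1\}^t$. The other $n-G2^t\ge b-G$ pool members are dummies with data vector 0.

Let $g=1$ if $a\le n/2$, and $g=2^{t-1}$ otherwise. For $j\in[t]$, let $D_{\alpha,j}$ consist of $g$ panelists with address $\alpha$ whose data vector is the $j$th unit vector. The panel is the disjoint union of these $Gt$ sets.

All upper quotas are $k$. The lower quota is $K_{f,v}$ for every value of an address feature and for value 1 of a data feature, and 0 otherwise. At most $g$ replacements are allowed for $D_{\alpha,j}$. So $A$ repairs it exactly when $A$ contains $g$ agents with address $\alpha$ and $z_j=1$.

**Shattering.** Choose one agent from each group, together with $b-G$ dummies.

- If $a\le n/2$, let $A$ be this set. It repairs $D_{\alpha,j}$ exactly when the agent chosen from group $\alpha$ has $z_j=1$.
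- If $a>n/2$, let $A$ be its complement. It repairs $D_{\alpha,j}$ exactly when that agent has $z_j=0$.

Thus $\mathrm{VC}\ge Gt$. This is $\Omega(b\log(2\mu/b))$ for $b\le m$, and it is $m/q$ for $b>m$. ∎

### A.2 Reduction to subset sums

**Lemma A.2.** *Let $N_0$ be a multiset of at most $b$ types, and let $z_1,\dots,z_t$ be nonnegative integer vectors. Suppose that for every $I\subseteq[t]$, some $A_0\subseteq N_0$ has $z_i$ as a subset sum exactly for $i\in I$. Then $\mathrm{VC}\ge t$.*

*Proof.* Complete $N_0$ to a pool with $n-|N_0|\ge a$ agents of type 0, and use them to pad each $A_0$ to size $a$. Let the panel contain a sufficiently large number of copies of each unit vector. Let $D_i$ be a set of panelists whose types sum to $z_i$.

Set $l_{f,v}=u_{f,v}=K_{f,v}$ for $v\ne0$, and set $l_{f,0}=0$ and $u_{f,0}=k$. An admissible replacement set for $D_i$ restores the quotas exactly when its types sum to $z_i$. Any set with this sum has at most $\|z_i\|_1=|D_i|$ nonzero members, so it is admissible once its zero members are removed. Hence $D_1,\dots,D_t$ are shattered. ∎

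### A.3 One set of types for many moduli

For a large integer $H$, put
$$P=P(H)=\left\lfloor\tfrac12\,(H!/8^H)^{q-1}\right\rfloor,\qquad J=\lfloor\log_4P\rfloor.$$
Note that $\log P=(q-1)H\log H-O(H)$.

**Lemma A.3.** *For all sufficiently large $H$, there exist*

- *an integer $r=r(H)=2H+O(\sqrt H\log H)$,*
- *a set $W\ni0$ of types over $r+2$ features,*
- *unit vectors $e,e'$ in two distinguished features, and*
- *a set $\mathcal P$ consisting of at least half of the primes in $(P,2P)$,*

*with the following property. For every $p\in\mathcal P$ and $0\le j<J$, there is a real subspace $U\ni e,e'$ such that, for all integers $\xi,t$,*
$$\xi e+te'\text{ is an integer combination of }W\cap U\iff t\equiv4^j\xi\pmod p.$$
*When a combination exists, there is one whose coefficients have $\ell_1$ norm at most $H^{O(H)}\max\{|\xi|,|t|\}$.*

*Proof.* We call the coordinates that we use *symbols*. A *relation* is a type supported on symbols, read as the equation that its symbols sum to zero. Symbols and relations present an abelian group, namely $\mathbb Z^{\text{symbols}}$ modulo the lattice generated by the relations.

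A *definition* introduces a new symbol $y$ together with a relation $y+(\text{a sum of distinct earlier symbols})=0$. It does not change the group. We can negate, copy, add or double using $O(1)$ definitions with at most three symbols each. Every symbol called *auxiliary* below gets a feature of its own.

**Step 1: fixed relations.** For each $v\in\{1,\dots,q-1\}$, call $(1,v),\dots,(H,v)$ a *layer*. Give each $(f,v)$ in it the *partner* $(H+f,v)$.

Split each layer into blocks greedily. While $n'\ge3$ coordinates remain, take a block of the largest size $2^\ell-1\le n'$, and assign its members the *radix* $\omega=2^{\ell-2}\ge n'/8$. Discard the at most two leftovers.

Each block takes at least half of what remains, so there are $O(\log H)$ blocks. The $i$th coordinate from the end of a layer, if retained, has radix at least $i/8$. So the radices in a layer multiply to at least $H!/8^H$. List the retained symbols of all layers as $g_1,\dots,g_T$, with partners $g_i'$ and radices $\omega_i\le H$. Then $\prod_i\omega_i\ge2P$.

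Index a block by the nonzero vectors of $\mathbb F_2^\ell$, and let $M$ be its $0/1$ matrix of inner products. Counting the solutions of one or two linear equations over $\mathbb F_2$ gives, over the integers,
$$M^2=\omega\,(I+\mathbf 1\mathbf 1^{\mathsf T}).$$
Define the partners in the block by $g'_i+\sum_{i'}M_{ii'}g_{i'}=0$. Using $O(\log H)$ auxiliary symbols, define a symbol $\sigma$ equal to $\omega$ times the sum of the block. For each $i<T$ in the block, impose the relation
$$g_{i+1}+\sum_{i'}M_{ii'}g'_{i'}+\sigma=0.$$
Each relation so far uses at most one symbol per feature, so it is a type.

By the formula for $M^2$, the last relation says that $g_{i+1}=\omega_ig_i$. The group presented is therefore $\mathbb Z$, with $g_i=\omega_1\cdots\omega_{i-1}$. There is one fewer relation than there are symbols.

**Step 2: programs.** Call a relation *short* if it has at most $\sqrt H+3$ symbols. Every integer $y\in[0,2P)$ equals $\sum_iy_ig_i$ for some digits $0\le y_i<\omega_i$. Writing the digits in binary gives $y=\sum_{0\le\ell\le\log H}2^\ell\Sigma_\ell$, where each $\Sigma_\ell$ is a sum of distinct $g_i$.

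Cut each $\Sigma_\ell$ into $O(\sqrt H)$ pieces, each with at most $\sqrt H$ symbols from a single layer. Adding the pieces and applying Horner's rule produces $y$ with $O(\sqrt H\log H)$ short definitions.

Reserve $O(\sqrt H\log H)$ further auxiliary symbols, including $e$ and $e'$. For a prime $p\in(P,2P)$ and $0\le j<J$, the *program* $\Gamma=\Gamma(p,j)$ is a set of short relations that does the following:

- it defines $e'=1$ and $e=-4^j$, and defines another reserved symbol to equal $p$;
- it defines all unused reserved symbols to be 0;
- it adds one last relation setting the symbol equal to $p$ to zero.

The fixed relations and $\Gamma$ present $\mathbb Z/p$. So the lattice $\Lambda_\Gamma$ that they generate contains $\xi e+te'$ exactly when $t\equiv4^j\xi\pmod p$. They form a square $0/1$ matrix of order $O(H)$, which is nonsingular because the group is finite. Cramer's rule bounds the coefficients by $H^{O(H)}\max\{|\xi|,|t|\}$.

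**Step 3: isolating a program.** There are $2^{O(\sqrt H\log H)}$ short relations. Add $r'$ new features, and give each short relation $w$ an independent uniform *tag* $\tau_w\in\{0,1\}^{r'}$ on them. Let $W$ consist of 0, the fixed relations, and the types $w+\tau_w$ and $\tau_w$ for all short $w$.

Call $\Gamma$ *good* if the span of $\{\tau_w:w\in\Gamma\}$ contains no $\tau_{w'}$ with $w'\notin\Gamma$. This span projects injectively onto at most $|\Gamma|$ coordinates, so it contains at most $2^{|\Gamma|}$ binary vectors (an observation used by Odlyzko [1988]). Hence $\Gamma$ fails to be good with probability at most $2^{O(\sqrt H\log H)-r'}$. For a suitable $r'=O(\sqrt H\log H)$, this is at most $1/(2J)$.

By averaging, we can fix the tags so that, for at least half of the primes, all $J$ programs are good. These primes form $\mathcal P$.

For a good $\Gamma$, let $U$ be spanned by all symbols and by the tags of $\Gamma$. Then $W\cap U$ consists of 0, the fixed relations, and the types $w+\tau_w$ and $\tau_w$ for $w\in\Gamma$. It generates the direct sum of $\Lambda_\Gamma$ and a lattice on the tag features. This proves the equivalence. Writing $w=(w+\tau_w)-\tau_w$ at most doubles the norm of the coefficients. ∎

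### A.4 Reading the multiplicities

Fix $H$ as in Lemma A.3 with $r+4\le d$. Use two features for $e$ and $e'$, and two more for unit vectors $\varphi$ and $\psi$. An *address* is a type supported on the remaining $d-4$ features.

A *location* is a set $S$ of $r$ address features, together with an address $\pi_S$ that vanishes on $S$. Its *subcube* $Q_S$ is the set of addresses that agree with $\pi_S$ outside $S$. Let $\iota_S$ be a linear embedding of the space of Lemma A.3 that fixes the features of $e,e'$ and sends the other $r$ features to those of $S$.

Placing copies of $W$ at many locations will let us avoid reserving $r$ features for it.

**Lemma A.4.** *There is a constant $C_0\ge1$ with the following property. Take at most $q^{6r}$ locations with pairwise disjoint subcubes. Let $B$ be a nonempty set of addresses, each of which vanishes on the feature set $S$ of one of these locations. If $b\ge|B|P^{C_0}$, then*
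$$\mathrm{VC}=\Omega\big(|B|\min\{\log(b/|B|),\ P\}\big).$$

*Proof.* Choose
$$\kappa=\min\left\{|\mathcal P|,\ \left\lfloor\frac{\log(b/|B|)}{C_0\log P}\right\rfloor\right\}\ge1$$
primes from $\mathcal P$, and let $X\le(2P)^\kappa$ be their product. Let the integer $Y=H^{O(H)}|B|X$ be the coefficient bound of Lemma A.3 for $|\xi|,|t|\le|B|X$.

**Constructing the pool.** The multiset $N_0$ contains:

- *counters:* for each $\alpha\in B$, $X$ copies of $\varphi+\alpha$ and $X$ copies of $\varphi+\alpha+e$;
- *helpers:* for each location $S$ and each $w\in W$, $2Y$ copies of $\psi+\pi_S+\iota_S(w)$;
- *slack:* $\lfloor P/2\rfloor$ copies of $e'$.

We have $|W|\le q^{r+2}$ and $\log P=\Theta(H\log H)$. So for a large enough constant $C_0$, we get $|N_0|\le|B|P^{C_0\kappa}\le b$.

For $x\in\{0,\dots,X-1\}^B$, let $A_x$ contain all helpers and all slack. For each $\alpha\in B$, let it also contain $x_\alpha$ copies of $\varphi+\alpha+e$ and $X-x_\alpha$ copies of $\varphi+\alpha$. For $\beta\in B$, put
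$$\xi_\beta(x)=\sum_{\alpha\in B,\ \alpha\ge\beta}x_\alpha,$$
where $\ge$ is the coordinatewise order on $0/1$ vectors.

**Constructing the targets.** Fix $\beta\in B$, a chosen prime $p$, and $0\le j<J$. We construct a vector $z$, independent of $x$, such that
$$z\text{ is a subset sum of }A_x\iff\big(4^j\xi_\beta(x)\bmod p\big)\le\lfloor P/2\rfloor.\tag{1}$$

Take a location $S$ on which $\beta$ vanishes, and the subspace $U$ for $(p,j)$. Let $U'$ be the span of $\psi+\pi_S$ and $\iota_S(U)$. A helper in $U'$ has $\psi$-coordinate 1, so its address lies in $Q_S$. Since the subcubes are disjoint, the helpers in $U'$ are exactly the types $\psi+\pi_S+\iota_S(w)$ with $w\in W\cap U$.

Consider the linear functional
$$\lambda_0(y)=\langle\beta,y\rangle-\big(\|\beta\|_1-\tfrac12\big)\langle\varphi,y\rangle-\langle\beta,\pi_S\rangle\langle\psi,y\rangle.$$
It vanishes on $U'$. It is positive on counters with $\alpha\ge\beta$ and negative on all other counters. Perturb it slightly and generically among the functionals that vanish on $U'$. The result $\lambda$ keeps these signs and is nonzero on every helper outside $U'$. With $y$ ranging over helper types, define
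$$z=X\sum_{\alpha\in B,\ \alpha\ge\beta}(\varphi+\alpha)+2Y\sum_{\lambda(y)>0}y+Y\sum_{y\in U'}y.$$

Since $\lambda(e)=0$, the number $\lambda(z)$ is the sum of all positive values of $\lambda$ on $A_x$. A subset with sum $z$ must therefore contain every member with $\lambda>0$ and no member with $\lambda<0$.

The only remaining choices are the number $t\in[0,\lfloor P/2\rfloor]$ of slack vectors and, for each $w\in W\cap U$, the number $Y+c_w$ of the corresponding helpers, where $|c_w|\le Y$. The sum equals $z$ exactly when
$$\sum_wc_w=0\qquad\text{and}\qquad\xi_\beta(x)\,e+te'+\sum_wc_ww=0.$$
By Lemma A.3, the second equation forces $t\equiv4^j\xi_\beta(x)\pmod p$. Conversely, if this congruence holds, the second equation has a solution with $\sum_{w\ne0}|c_w|\le Y$. Setting $c_0=-\sum_{w\ne0}c_w$ then satisfies the first. This proves (1).

**Shattering.** Prescribe an answer for each of the $|B|\kappa J$ targets. For each pair $(\beta,p)$, choose an integer $\xi_{\beta,p}\in[0,p)$ such that, for all $0\le j<J$, base-4 digit number $j+1$ of $\xi_{\beta,p}/p$ is 0 if the prescribed answer is yes and 3 if it is no. Such an integer exists because these digits specify an interval of length $4^{-J}>1/p$.

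Digit 0 gives $(4^j\xi_{\beta,p}\bmod p)<p/4<P/2$. Digit 3 gives a residue of at least $3p/4>P/2$. So by (1), it suffices to find $x$ with $\xi_\beta(x)\equiv\xi_{\beta,p}\pmod p$ for all $\beta$ and $p$.

The map $x\mapsto(\xi_\beta(x))_{\beta\in B}$ is unitriangular, and hence invertible modulo every prime. The Chinese remainder theorem now gives the required $x\in\{0,\dots,X-1\}^B$.

By Lemma A.2, $\mathrm{VC}\ge|B|\kappa J$. The claim follows because $J=\Theta(\log P)$ and, by the prime number theorem, $|\mathcal P|=\Omega(P/\log P)$. ∎

### A.5 Proof of Theorem 3.1 (Lower bounds)

Fix a constant $H_0$ so large that, for all $H\ge H_0$, Lemmas A.3 and A.4 apply, $r(H)\le3H$, and
$$P(H)\ge C_0\log P(H+1).\tag{2}$$

*Proof of part 2.* By Lemma A.1, we may assume that $b>m$. Let $\zeta=\log(b/m)$. Since $\Phi\le m(\zeta+3)$, it suffices to show that
$$\mathrm{VC}=\Omega\big(m\min\{\zeta+3,\ d^{cd}\}\big)\tag{3}$$
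for some constant $c>0$.

Let $H$ be the largest integer with $H_0\le H\le d/(30q)$ and $C_0\log P(H)\le\zeta$. If there is none, then $d$ or $\zeta$ is bounded by a constant, and (3) follows from $\mathrm{VC}\ge m/q$.

Otherwise, $8qr\le d-4$. We make a location of every $r$-subset $S$ of the first $8qr$ address features. There are $\binom{8qr}{r}\le(22q)^r\le q^{6r}$ such sets.

Choose the addresses $\pi_S$ one at a time. The candidate subcubes for $S$ are disjoint, and there are $q^{d-4-r}\ge q^{15r}$ of them. The subcubes chosen earlier contain at most $q^{7r}$ addresses in total. So some candidate avoids all of them.

Let $B$ be the set of addresses that have value 0 on at least $r$ of the first $8qr$ address features. For a uniformly random address, the number of such zeros has mean $8r$ and variance at most $8r$. Chebyshev's inequality gives $m/(2q^4)\le|B|\le m$. Lemma A.4 now yields
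$$\mathrm{VC}=\Omega\big(m\min\{\zeta,\ P(H)\}\big).$$
By the maximality of $H$, there are two cases. If $H+1>d/(30q)$, then $P(H)\ge d^{cd}$ for a constant $c>0$. If $C_0\log P(H+1)>\zeta$, then $P(H)>\zeta$ by (2). Since $\zeta\ge1$, both cases give (3). ∎

*Proof of part 3.* Let $H\ge H_0$ be the largest integer with $r(H)\le d-4$ and $C_0\log P(H)\le\log b$. If there is none, then $d$ or $b$ is bounded by a constant. In that case $\min\{\Phi,\Psi\}\le2^{O(d)}$, and $\mathrm{VC}\ge1$ suffices.

Otherwise, apply Lemma A.4 with a single location and $B=\{0\}$. This gives
$$\mathrm{VC}=\Omega\big(\min\{\log b,\ P(H)\}\big).$$
By maximality and (2), either $P(H)>\log b$ or $r(H+1)>d-4$. In the second case, $H\ge d/2-O(\sqrt d\log d)$, and so
$$\log P(H)\ge\tfrac{q-1}{2}\,d\log d-O(d)=\log\Psi-O(d).$$
Finally, $\Phi\le m\log(b+1)$ and $b\ge2$ give $\log b\ge\Phi/(2m)$. In both cases, $\mathrm{VC}\ge2^{-O(d)}\min\{\Phi,\Psi\}$. ∎
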